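\documentclass[sigconf,nonacm,acmthm=false]{acmart}
\usepackage{amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\slp}{\textsc{slp}}
\DeclareMathOperator{\Rea}{Re}
\DeclareMathOperator{\Trace}{Trace}

\title{Accurate straight-line programs for complex matrix multiplication are nearly cubic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove that fast matrix multiplication loses accuracy even when it is not bilinear.
Our programs are arbitrary sequences of operations $+,-,\times,/$ on complex numbers, without branching or conjugation, and each operation may commit any relative error up to~$\eps$.
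If such a program multiplies all $n\times n$ matrices of Frobenius norm at most~$1$ with an error at most~$1/2$, then it has $\Omega(\eps^2n^3/\log^6n)$ operations.
The conventional algorithm meets this requirement with $\eps$ of order $1/\log n$.
First, we give a numerically stable form of Strassen's elimination of divisions: in this model, an accurate program for a bilinear map yields a bilinear formula of comparable size whose error amplification is controlled.
Second, we deduce the above bound, a max-norm variant, and a communication bound of Hong--Kung type.
Third, we exhibit an explicit multilinear form in $m$ variables for which every accurate program of size $s$ has $s/\eps^2\geq 2^{m^{\Omega(1)}}$.
No restriction is put on the degrees, the constants or the magnitudes of intermediate values.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The exponent of matrix multiplication has fallen from Strassen's $\log_27$~\cite{Str69} to $9/4$~\cite{OAI26}.
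The published error bounds of subcubic algorithms all exceed that of the conventional algorithm with pairwise summation by a power of the dimension~\cite{Bre70,BL80,DDHK07,BBDLS16}.
Dumas, Pernet and Sedoglavic~\cite{DPS24,DPS25} reduce this power by minimizing a growth factor over the orbit of a given formula.
They also observe that no $2\times2$ formula with seven products reaches the conventional growth factor.

One would like to know whether the loss is inherent to speed, or only to the bilinear formulas that have been examined.
For operation counts, Strassen's elimination of divisions~\cite{Str73} shows that bilinear formulas are essentially all there is.
That reduction does not preserve accuracy.
Miller~\cite{Mil75} proved that a \emph{componentwise} error bound forces $n^3$ multiplications, but fast algorithms are judged by \emph{normwise} bounds (see~\cite{DHK26} for these grades of accuracy).

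We answer the normwise question for general straight-line programs over~$\CC$, in the standard model of rounding errors.
We ask only for an error at most $1/2$ on the unit ball, whatever the roundings.
We first turn any such program into a bilinear formula, with a constant factor more products and with an error amplification at most $\eps^{-2}$ times logarithmic factors (Theorem~\ref{thm:transfer}).
The difficulty is that accuracy bounds the product of an intermediate value by its influence on the output, but neither of the two factors.
We rebalance these factors with tools from complex analysis.

It follows that, in the Frobenius norm, a program that is $\lambda$ times faster than the conventional one needs at least $\frac12\log_2\lambda-O(\log\log n)$ bits of precision.
In particular, $o(\log n)$ bits force $n^{3-o(1)}$ operations, whereas the conventional algorithm needs only $\log_2\log n+O(1)$ bits.
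A similar statement holds for data movement.
Finally, for an explicit form of higher degree, the same method gives an exponential lower bound.

These results use the fact that the computed values are holomorphic in the inputs.
They do not cover programs that are accurate on real inputs only, nor programs that compare, conjugate, or exploit the bit representation of numbers.

Section~\ref{sec:framework} presents the model and an algebraic identity satisfied by every program.
Section~\ref{sec:sensitivity} draws the consequences of accuracy.
Section~\ref{sec:balance} contains the rebalancing and the reduction to bilinear formulas.
The bounds for matrix multiplication are in Section~\ref{sec:bounds}, and the exponential bound is in Section~\ref{sec:multilinear}.

\section{Programs seen as equations}\label{sec:framework}

Let $X_1,\dots,X_d$ and $Y$ be complex coordinate spaces, with $d\geq2$.
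Each has an \emph{absolute} norm, that is, a norm depending only on the moduli of the coordinates.
The space $X=X_1\times\dots\times X_d$ has the norm $\max_j\norm{x_j}$ and dimension~$m$; we call the $X_j$ its \emph{blocks}.
We fix a $d$-linear map $\beta:X\to Y$ of norm at most~$1$.
The letters $c,C$, and all implicit constants, denote positive absolute constants.

A straight-line program (\slp) is a list of \emph{nodes}: complex constants, then the input coordinates, then $s\geq1$ operations $v=a\circ b$.
Here $\circ\in\{+,-,\times,/\}$, and $a,b$ are earlier nodes.
Each output coordinate is a node.
We use the standard model of rounding~\cite{Hig02}, in its complex form~\cite{DDH05}: operation $v$ returns
\[
g_v=(g_a\circ g_b)(1+\delta_v),\qquad \delta_v\in\CC,\quad|\delta_v|\leq\eps,
\]
where the $\delta_v$ are otherwise arbitrary.
The output is denoted by $F(x,\delta)$.

\begin{definition}\label{def:accurate}
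Let $0<\eps\leq1$.
An \slp\ is \emph{$\eps$-accurate} for $\beta$ if, for all $\norm{x}\leq1$ and all $|\delta_v|\leq\eps$, no division by zero occurs and $\norm{F(x,\delta)-\beta(x)}\leq1/2$.
\end{definition}

The program need not be exact when $\delta=0$.
We precompute any operation between two constants, and we replace $a\pm a$ by a multiplication by $2$ or~$0$.
Both changes preserve accuracy.

\begin{definition}\label{def:kappa}
A \emph{bilinear formula} is a sum $\sum_tL_t(x_1)R_t(x_2)P_t$, with linear forms $L_t,R_t$ and vectors $P_t\in Y$.
Its \emph{amplification} is
\[
\kappa=\sup\ \sum_t|L_t(x_1)|\,|R_t(x_2)|\,|\xi(P_t)|,
\]
where $x_1$, $x_2$ and $\xi\in Y^*$ range over the unit balls.
\end{definition}

Thus $\kappa\eps$ is exactly the worst error caused by rounding the products of the formula.

The elimination of~\cite{Str73} replaces each node by the beginning of its Taylor expansion, and this can make $\kappa$ huge.
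For instance, let $w=(1+(x_1+x_2)/4)^{2^k}$ be computed by repeated squaring, and write
\begin{equation}\label{eq:example}
x_1x_2=\bigl((1+x_1)\,w\bigr)\cdot\bigl((1+x_2)/w\bigr)-1-x_1-x_2 .
\end{equation}
The errors made in $w$ cancel, so this program is $\eps$-accurate for an $\eps$ independent of~$k$.
Yet the linear parts of the two bracketed operands have coefficients of order~$2^k$.
We therefore need more freedom than truncation offers.

\begin{notation}\label{not:terms}
Write $F=\sum_vo_vg_v$, where $o_v\in Y$ is the sum of the basis vectors of the output coordinates held by node~$v$.
Let $c_v$ be the derivative of $F$ with respect to the value of node $v$ (its \emph{adjoint}~\cite{Lin76,BS83}).
It takes its values in~$Y$.
Unless stated otherwise, $F$, $g_v$ and $c_v$ are taken at $\delta=0$, as functions of~$x$.
To an operation $v$ we attach an equation $Q_v$, in indeterminates $G$ indexed by the nodes, and a \emph{multiplier}~$\mu_v$:
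\[
\begin{array}{lll}
v=a\pm b:& Q_v=G_a\pm G_b-G_v,& \mu_v=c_v,\\
v=a\times b:& Q_v=G_aG_b-G_v,& \mu_v=c_v,\\
v=a/b:& Q_v=G_a-G_vG_b,& \mu_v=c_v/g_b.
\end{array}
\]
The \emph{terms} of operation $v$ are $o_vg_v$ and the two or three monomials of $\mu_vQ_v(g)$.
Counting $o_v$ as a constant multiplier, each term is, up to sign, a multiplier times one or two node values.
We call these its \emph{factors}.
There are at most $4s$ terms.
\end{notation}

Set $\mathcal{L}(G)=\sum_vo_vG_v+\sum_v\mu_vQ_v(G)$.
The program and the chain rule for its adjoints say exactly that
\begin{equation}\label{eq:stationary}
\mathcal{L}(g)=F\quad\text{and}\quad
\frac{\partial\mathcal{L}}{\partial G_v}(g)=0\ \text{ for every operation }v.
\end{equation}

Let $\mathcal{J}$ be the algebra of polynomials in $z\in X$, modulo all products of two variables of the same block.
Each monomial of $\mathcal{J}$ involves a set $S\subseteq\{1,\dots,d\}$ of blocks.
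We call the set and the monomial \emph{small} if $|S|\leq d/2$.
The other monomials span an ideal~$\mathcal{I}$.
Two sets that are not small intersect, so $\mathcal{I}^2=0$.
We write $[p]$ for the $d$-linear part of $p\in\mathcal{J}$.

Given a point $y$ and a scale $\sigma>0$, the Taylor expansion of $h(y+\sigma z)$ maps each function $h$ holomorphic near $y$ into~$\mathcal{J}$.
This is a ring homomorphism, and we keep the name $h$ for the image.

\begin{lemma}\label{lem:cut}
Let $\tilde g_v\in\mathcal{J}$ satisfy $\tilde g_v-g_v\in\mathcal{I}$, with $\tilde g_v=g_v$ for inputs and constants.
Let $\tilde\mu_v\in Y\otimes\mathcal{J}$ satisfy $(\tilde\mu_v-\mu_v)\,\mathcal{I}=0$.
Then, summing over the operations,
\begin{equation}\label{eq:cut}
[F]=\sum_v\bigl[\,o_v\tilde g_v+\tilde\mu_vQ_v(\tilde g)\,\bigr].
\end{equation}
\end{lemma}

\begin{proof}
Expand $\mathcal{L}(\tilde g)$ around~$g$.
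The first-order part vanishes by~\eqref{eq:stationary}, and the second-order part vanishes since $\mathcal{I}^2=0$.
Hence $\mathcal{L}(\tilde g)=F$.
As $Q_v(g)=0$, we have $Q_v(\tilde g)\in\mathcal{I}$, so $\mu_v$ may be replaced by~$\tilde\mu_v$.
Inputs and constants have no $d$-linear part.
\end{proof}

Taking for $\tilde g_v$ the small part of $g_v$ gives Strassen's elimination when $d=2$, and a cut at half degree in the manner of Hyafil~\cite{Hya79} in general.
We will instead divide $g_v$ by an exponential, truncate, and multiply the exponential back.

\section{Sensitivity bound}\label{sec:sensitivity}

From now on the program is $\eps$-accurate for~$\beta$, and
\[
K=32/\eps^2,\qquad r=1/(100d).
\]
For a scalar function $h$ holomorphic near a closed polydisc, $M(h)$ denotes the geometric mean of $|h|$ on the torus of that polydisc.
It is multiplicative, and it is at most the arithmetic mean of~$|h|$.
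By subharmonicity, it does not increase when some variables are fixed at the center.

\begin{lemma}\label{lem:sens}
For $\norm{x}\leq1/2$ and $\norm{\xi}\leq1$, the terms $E$ of the program satisfy
$\sum_E|\xi(E(x))|\leq K$.
\end{lemma}

\begin{proof}
Give each input a factor $1+\delta_v$ too.
Since the norms are absolute, the perturbed input stays in the unit ball.
So $F$ is holomorphic in $\delta$ and $\norm{F}\leq3/2$.

Let all $|\delta_v|\leq\eps/2$.
We apply Cauchy's estimate on the disc $\zeta\mapsto\delta+\zeta\theta$, $|\zeta|\leq\eps/2$, with suitable $|\theta_v|=1$.
It gives $\sum_v|\xi(\partial F/\partial\delta_v)|\leq3/\eps$.
As $c_vg_v=(1+\delta_v)\,\partial F/\partial\delta_v$, we get
\begin{equation}\label{eq:nodes}
\sum_v|\xi(c_v)\,g_v|\leq5/\eps\qquad\text{whenever all }|\delta_v|\leq\eps/2 .
\end{equation}

It remains to control the operands of the additions $v=a\pm b$.
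Let $b$ be the later operand; the order of the two plays no role.
It is not a constant, so $g_b=g_b'(1+\delta_b)$, where $g_b'$ and $g_a$ do not depend on~$\delta_b$.
Take geometric means on the torus where all $|\delta_w|=\eps/2$.
Jensen's formula in the variable $\delta_b$ gives $M(g_v)\geq(\eps/2)M(g_b')$.
Therefore
\[
|\xi(c_v)\,g_b|_{\delta=0}\leq M(\xi(c_v))\,M(g'_b)\leq(2/\eps)\,M(\xi(c_v)\,g_v).
\]
By~\eqref{eq:nodes}, these quantities sum to at most $10/\eps^2$.

Now let $\delta=0$.
For an addition, $|g_a|\leq|g_v|+|g_b|$.
For a product or a quotient, both monomials of $\mu_vQ_v(g)$ equal $\pm c_vg_v$.
The terms $o_vg_v$ contribute at most $\norm{F}$, because the norm of $Y$ is absolute.
The total is at most $10/\eps+20/\eps^2+3/2\leq K$.
\end{proof}

Terms may vanish at the origin.
We therefore expand around a point where no term is much smaller, on a logarithmic scale, than it is nearby.
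The proof that such a point exists is in Appendix~\ref{app:base}.

\begin{lemma}\label{lem:base}
Let $L=C\log(2sm)$, with $C$ large enough.
There is a point $y$ with $\norm{y}\leq r$ at which a node value or a multiplier vanishes only if it vanishes identically, and such that every nonzero term $E$ satisfies
\begin{equation}\label{eq:base}
\max_{\norm{x}\leq2r}\norm{E(x)}\leq Ke^{-\Lambda_E/L},
\quad\text{where}\quad\Lambda_E=\log\frac{K}{\norm{E(y)}}.
\end{equation}
\end{lemma}

We fix this point.
Let $\beta'=\sigma^{-d}[F]$ be the $d$-linear part of the Taylor expansion of $F$ at~$y$.
The same part of $\beta$ is $\beta$ itself.
So Cauchy's estimate on polydiscs of radius $1-r$ gives
\begin{equation}\label{eq:close}
\norm{\beta'-\beta}\leq\tfrac12(1-r)^{-d}\leq0.51,
\end{equation}
and $\beta'=\beta$ if the program is exact at $\delta=0$.

Although the factors of a term may be unbounded, they inherit one property from it.
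Take a nonzero term $E$ and an affine polydisc centered at $y$ inside the ball of radius~$1/2$.
For a factor $h$ of~$E$, consider the mean of $\log\norm{h}$ on the torus, minus $\log\norm{h(y)}$.
These differences are nonnegative, and their sum over the factors is the same difference for~$E$.
Since $\norm{E}\leq K$, each factor satisfies
\begin{equation}\label{eq:factor}
0\leq\operatorname{mean}\bigl(\log\norm{h}\bigr)-\log\norm{h(y)}\leq\Lambda_E .
\end{equation}

\section{Rebalancing the factors}\label{sec:balance}

We show that a function satisfying~\eqref{eq:factor} is, near~$y$, an exponential times a function of controlled size.
For a function $u$ on the unit polydisc of $\CC^k$, we denote by $\hat u(\alpha)$, $\alpha\in\mathbb{Z}^k$, its Fourier coefficients on the torus.
We denote by $u_S$ the function obtained by setting to zero the variables outside~$S$.

\begin{lemma}\label{lem:local}
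Let $u$ be plurisubharmonic near the closed unit polydisc of $\CC^k$, with $u(0)>-\infty$ and $\hat u(0)-u(0)\leq\nu$.
Let $\Phi(t)=2\sum\hat u(\alpha)t^\alpha$, summed over the nonzero $\alpha\geq0$.
\begin{enumerate}
\item If $\alpha$ is supported in $S$, then $|\hat u(\alpha)-\hat u_S(\alpha)|\leq\nu$.
\item If all $|t_j|\leq\rho<1$, then
\[
u(t)\leq\hat u(0)+\Rea\Phi(t)+\nu\Bigl(\bigl(\tfrac{1+\rho}{1-\rho}\bigr)^k-1\Bigr).
\]
The last summand is at most $1$ when $\rho=1/(4k(1+\nu))$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $w\in\mathbb{N}^k$, and let $S$ be the set of its zero entries.
Let $u^w(t)$ be the mean of $u(\zeta^{w_1}t_1,\dots,\zeta^{w_k}t_k)$ over $|\zeta|=1$.
Subharmonicity in $\zeta$ gives $u^w\geq u_S$, and the mean of $u^w-u_S$ on the torus is at most $\hat u(0)-u(0)\leq\nu$.
All Fourier coefficients of $u^w-u_S$ are thus at most $\nu$ in modulus.
When $w\cdot\alpha=0$, the functions $u^w$ and $u$ have the same coefficient at~$\alpha$, so that $|\hat u(\alpha)-\hat u_S(\alpha)|\leq\nu$.

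Taking for $w$ the indicator of the complement of $S$ proves~(1).

Now suppose that $\alpha$ has mixed signs, say $\alpha_i>0>\alpha_j$.
Take $w_i=-\alpha_j$, $w_j=\alpha_i$, and all other entries zero.
Then $\hat u_S(\alpha)=0$, and hence $|\hat u(\alpha)|\leq\nu$.
Inside the polydisc, $u$ is at most its Poisson integral.
In the Fourier expansion of that integral, the indices $\alpha\geq0$ and $\alpha\leq0$ give $\hat u(0)+\Rea\Phi$.
The mixed ones give at most $\nu\sum_{\alpha\neq0}\rho^{\norm{\alpha}_1}$.
This proves the inequality in~(2).
Its last summand is at most $4k\rho\nu$ whenever $k\rho\leq1/4$.
\end{proof}

The exponent $\Phi$ depends on the polydisc.
For bilinear maps we need one linear exponent that serves all directions at once.
Let $h$ be a nonzero node value or multiplier, and set $\sigma=r/3$.
For $\norm{z}\leq1$, define
\[
q_h(z)=2\operatorname*{mean}_{|t|=1}\bigl(\bar t\,\log\norm{h(y+\sigma tz)}\bigr).
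\]
Let $\nu_h$ be the supremum of the difference in~\eqref{eq:factor} over the bidiscs $y+rt_1z+rt_2z'$ with $\norm{z},\norm{z'}\leq1$.
It is finite, and $\nu_h\leq\Lambda_E$ whenever $h$ is a factor of a nonzero term~$E$.

\begin{lemma}\label{lem:linear}
On each block $X_j$ there is a linear form $\varphi_h$ such that
\[
|q_h(z)-\varphi_h(z)|\leq J_h:=16\,\nu_h\lceil\log_2(2m+2)\rceil
\]
on the unit ball of~$X_j$.
If $q_h$ vanishes there, we take $\varphi_h=0$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:local}(2), with $\rho=1/3$, to the function
$u(t)=\log\norm{h(y+rt_1z+rt_2z')}$.
Then $\hat u(0)+\Rea\Phi+3\nu_h-u$ is nonnegative on each circle $t\mapsto(at,bt)$ with $|a|,|b|\leq1/3$, and its mean there is at most~$4\nu_h$.
Its first Fourier coefficient is thus at most $4\nu_h$ in modulus.
Consequently, for $0\leq p\leq1$, the value $q_h(pz+(1-p)z')$ is within $8\nu_h$ of an affine function of~$p$, and
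\[
|q_h(pz+(1-p)z')-p\,q_h(z)-(1-p)\,q_h(z')|\leq16\nu_h .
\]

We conclude with the argument of Hyers and Ulam~\cite{HU52}.
Let $f=\Rea q_h$.
By Carath\'eodory's theorem, a point of the convex hull of the graph of $f$ is a convex combination of at most $2m+2$ points of the graph.
Combining them along a balanced binary tree shows that this point lies within $J_h$ of the graph, vertically.
So the convex envelope of $f$ lies between $f-J_h$ and~$f$.
Since $f(0)=0$, a subgradient of the envelope at $0$ is a real linear form $l$ with $l-J_h\leq f$.

Finally, $q_h(\zeta z)=\zeta q_h(z)$ for $|\zeta|=1$.
Hence $f$ is odd and $|f-l|\leq J_h$.
For the same reason, the complex linear form $\varphi_h$ with real part $l$ satisfies $|q_h-\varphi_h|\leq J_h$.
\end{proof}

\begin{theorem}\label{thm:transfer}
Let $\beta$ be a bilinear map of norm at most $1$ between complex spaces with absolute norms, in $m$ input variables.
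Suppose that an \slp\ with $s$ operations is $\eps$-accurate for~$\beta$.
Then there is a bilinear formula with at most $13s$ products and with amplification
\begin{equation}\label{eq:kappa}
\kappa\leq C\eps^{-2}\log^6(2sm)
\end{equation}
that computes a map $\beta'$ with $\norm{\beta'-\beta}\leq0.51$.
If the program is exact in the absence of rounding, then $\beta'=\beta$.
\end{theorem}

\begin{proof}
We work in $\mathcal{J}$ with $d=2$ and $\sigma=r/3$.
Let $\varphi_h$ now be the sum of the two forms of Lemma~\ref{lem:linear}, one for each block.
For a nonzero node value $g$ and a nonzero multiplier $\mu$, set
\begin{equation}\label{eq:tilde}
\begin{gathered}
\psi_g=\sigma\,Dg(y)-g(y)\,\varphi_g,\\
\tilde g=(g(y)+\psi_g)\,e^{\varphi_g},\qquad
\tilde\mu=\mu(y)\,e^{\varphi_\mu}.
\end{gathered}
\end{equation}
Zero functions are left equal to zero.

The hypotheses of Lemma~\ref{lem:cut} hold.
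Indeed $\tilde g$ and $g$ agree in degrees $0$ and~$1$.
An input depends on one block only, and then so does $\tilde g$, whence $\tilde g=g$; constants are unchanged as well.
Lastly, $\tilde\mu-\mu$ has no constant term, so it annihilates~$\mathcal{I}$.

Thus $\sigma^2\beta'$ is a sum over the nonzero terms $E=\pm\mu\prod_kg_k$ of
\begin{equation}\label{eq:products}
\pm\mu(y)\Bigl[e^{\varphi_E}\prod_k\bigl(g_k(y)+\psi_{g_k}\bigr)\Bigr],
\qquad\varphi_E=\varphi_\mu+\sum_k\varphi_{g_k}.
\end{equation}
Expand the bracket according to which factor supplies $z_1$ and which supplies~$z_2$.
This gives $3$ products of linear forms if $E$ contains one node value, and $7$ if it contains two.
An addition therefore yields at most $12$ products, and any other operation at most~$13$.

We now bound these products.
Let $z$ be in the unit ball of a block, and put $\Gamma_E=C(1+\Lambda_E)\log(2m)$.
The sum of $q_h(z)$ over the factors of $E$ is twice a Fourier coefficient of $\log(\norm{E}/K)$.
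This function is nonpositive with mean at least $-\Lambda_E$, so the sum is at most $2\Lambda_E$ in modulus.
Lemma~\ref{lem:linear} then gives
\begin{equation}\label{eq:phiE}
|\varphi_E(z)|\leq\Gamma_E .
\end{equation}
Next, let $g$ be a node value in~$E$, and let $h(t)=g(y+\sigma tz)$.
By Lemma~\ref{lem:local}(2) with $k=1$, we have $|he^{-\Phi}|\leq e\,M(h)$ for $|t|\leq1/(4(1+\Lambda_E))$.
Here $\Phi(0)=0$ and $\Phi'(0)=q_g(z)$.
Cauchy's estimate gives $|h'(0)-h(0)q_g(z)|\leq4e(1+\Lambda_E)M(h)$.
With Lemma~\ref{lem:linear} and $|h(0)|\leq M(h)$, we obtain
\begin{equation}\label{eq:psi}
|\psi_g(z)|\leq\Gamma_E\,M(h).
\end{equation}

Fix $z_1$, $z_2$ and $\xi$ in the unit balls, and let $M$ now refer to the torus $y+\sigma(t_1z_1,t_2z_2)$.
This mean dominates the means in~\eqref{eq:psi} and the moduli of the values at~$y$.
So each product coming from~\eqref{eq:products}, evaluated at $(z_1,z_2,\xi)$, has modulus at most
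\[
\Gamma_E^2\,M(\xi(\mu))\prod_kM(g_k)=\Gamma_E^2\,M(\xi(E)).
\]

We sum in two ranges, separated by $\Lambda_0=2L\log(4s)$.
The torus is the same for all terms, so Lemma~\ref{lem:sens} gives $\sum_EM(\xi(E))\leq K$.
The terms with $\Lambda_E\leq\Lambda_0$ thus contribute $O(KL^4\log^2(2m))$.
For the others, \eqref{eq:base} gives
\[
(1+\Lambda_E)^2M(\xi(E))\leq K(4L)^2e^{-\Lambda_E/(2L)}\leq K(4L)^2/(4s),
\]
and there are at most $4s$ of them.
Hence $\kappa=O(KL^6)$.
The claims on $\beta'$ were shown in~\eqref{eq:close}.
\end{proof}

Theorem~\ref{thm:transfer} supports the restriction to bilinear formulas made in~\cite{BL80,BBDLS16,DL23,DPS24}.
Over~$\CC$, a lower bound on their amplification applies to all exact programs, with the loss shown in~\eqref{eq:kappa}.

\section{Upper and lower bounds}\label{sec:bounds}

In this section $\beta$ is the product of complex $n\times n$ matrices, with $n\geq2$.
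We first record that Definition~\ref{def:accurate} is a mild requirement.
The proof, which is standard, is in Appendix~\ref{app:upper}.

\begin{proposition}\label{prop:upper}
Let $n$ be a power of $2$ and $0\leq\ell\leq\log_2n$.
Apply $\ell$ recursive levels of the most accurate formula of~\cite{DPS24}, then the conventional algorithm with pairwise summation.
This program has $O((7/8)^\ell n^3)$ operations.
It is $\eps$-accurate in the Frobenius norm for $\eps=c\cdot12.07^{-\ell}/\log n$.
\end{proposition}

We state the lower bound so that it covers both arithmetic and communication.
Call a set of operations \emph{$W$-local} if it satisfies two conditions.
It uses at most $W$ non-constant nodes from outside the set (its \emph{incoming} nodes).
At most $W$ of its results are outputs or are used outside the set (its \emph{outgoing} nodes).

\begin{theorem}\label{thm:frobenius}
Consider a complex \slp\ with $s$ operations that is $\eps$-accurate for $n\times n$ matrix multiplication in the Frobenius norm.
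If its operations are partitioned into $q$ sets that are $W$-local, then
\begin{equation}\label{eq:local}
q\,W^{3/2}\geq c\,\eps^2n^3/\log^6(sn).
\end{equation}
In particular, $s\geq c\,\eps^2n^3/\log^6n$.
\end{theorem}

\begin{proof}
For a bilinear map $b$, let $\tau(b)=\sum_{i,j,k}b(e_{ij},e_{jk})_{ik}$, where the $e_{ij}$ are the matrix units.
By~\eqref{eq:close}, $|\tau(\beta')|\geq0.49\,n^3$.

For a set $p$ of the partition, let
\[
\beta_p=\sigma^{-2}\sum_{v\in p}\bigl(o_v[\tilde g_v]+\mu_v(y)[Q_v(\tilde g)]\bigr),
\]
with the notation~\eqref{eq:tilde}.
The $\beta_p$ add up to~$\beta'$.
Each is a partial sum of the formula of Theorem~\ref{thm:transfer}, so $\norm{\beta_p}\leq\kappa$.

We claim that $\beta_p$ lives on small subspaces.
The expression $[Q_v(\tilde g)]$ is a linear combination of some $[\tilde g_w]$ and of products of the differentials $Dg_w(y)$.
If $w\in p$ is not outgoing, the total coefficient of $[\tilde g_w]$ in $\beta_p$ vanishes by~\eqref{eq:stationary}.
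If $w$ is incoming or outgoing, $[\tilde g_w]$ is built from $Dg_w(y)$ and~$\varphi_{g_w}$.
By the chain rule, all these differentials lie in the span of those of the incoming nodes.
So $\beta_p$ involves at most $3W$ independent linear forms on each input matrix.
By the chain rule for adjoints, its values lie in the span of the $o_w$ and $c_w(y)$ for outgoing~$w$.

There are therefore orthogonal projectors $\Pi_1,\Pi_2,\Pi_3$ of rank at most $3W$ such that $\beta_p(A,B)=\Pi_3\,\beta_p(\Pi_1A,\Pi_2B)$.
Since $\sum_{i,j}\norm{\Pi_le_{ij}}^2\leq3W$, the Cauchy--Schwarz inequality gives
\[
|\tau(\beta_p)|\leq\kappa\sum_{i,j,k}\norm{\Pi_1e_{ij}}\,\norm{\Pi_2e_{jk}}\,\norm{\Pi_3e_{ik}}\leq\kappa\,(3W)^{3/2}.
\]
Summing over $p$ and using~\eqref{eq:kappa} proves~\eqref{eq:local}.
For the last claim, a single operation is $2$-local, and we may assume $s\leq n^3$.
\end{proof}

The functional $\tau$ is the usual witness that the nuclear norm of matrix multiplication is~$n^3$~\cite{Der16}.
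The last estimate of the proof is a form, for subspaces, of the Loomis--Whitney inequality used in~\cite{ITT04}.

\begin{corollary}\label{cor:io}
Execute such a program with a fast memory of $S$ words.
The number of words moved between the fast and slow memories is at least
\[
\frac{c\,\eps^2n^3}{\sqrt{S}\,\log^6(sn)}-S .
\]
Recomputation is allowed, provided that each execution of an operation counts in $s$ and has its own rounding error.
\end{corollary}

\begin{proof}
As in~\cite{HK81}, cut the execution into phases of $S$ transfers each, the last one being possibly shorter.
Every phase is $2S$-local.
Apply~\eqref{eq:local}.
\end{proof}

The bounds of~\cite{HK81,ITT04} concern reorderings of the conventional algorithm, and those of~\cite{BDHS12} concern a given fast recursion.
Corollary~\ref{cor:io} replaces any knowledge of the algorithm by its accuracy.

Most error analyses since~\cite{Bre70} use the max-norm, which we treat next.

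\begin{theorem}\label{thm:max}
Give the inputs the max-norm, and the output the max-norm divided by~$n$.
Every complex \slp\ that is $\eps$-accurate for $n\times n$ matrix multiplication in these norms has
$s\geq c\,\eps^4n^3/\log^{12}n$ operations.
\end{theorem}

\begin{proof}
Take the formula of Theorem~\ref{thm:transfer}, and view $L_t,R_t,P_t$ as $n\times n$ matrices, with entrywise norms.
Evaluate the sum in Definition~\ref{def:kappa} at independent random sign matrices, with $\xi$ selecting one output entry.
Khintchine's inequality gives $\sum_t\norm{L_t}_2\norm{R_t}_2|(P_t)_{ik}|\leq3\kappa n$, and so
\begin{equation}\label{eq:khintchine}
\sum_t\norm{L_t}_2\norm{R_t}_2\norm{P_t}_1\leq3\kappa n^3 .
\end{equation}

Fix $(i,k)$.
Let $a_t\in\CC^n$ be row $i$ of $L_t$, and let $b_t\in\CC^n$ be column $k$ of~$R_t$.
Set
\[
H=\sum_t(P_t)_{ik}\,a_tb_t^{\intercal},\qquad w_{tik}=|(P_t)_{ik}|\,\norm{a_t}_2\norm{b_t}_2 .
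\]
By~\eqref{eq:close}, the bilinear form $I-H$ is bounded by $0.51n$ on vectors of max-norm at most~$1$.
Let $\Pi$ be the orthogonal projector whose kernel is spanned by the $a_t$ with $w_{tik}\geq1$.
Its entries are inner products of vectors of length at most~$1$.
The complex Grothendieck inequality, whose constant is below $1.41$~\cite{Haa87}, gives $|\Trace(\Pi(I-H))|\leq0.72n$.
On the other hand, $|\Trace(\Pi H)|$ is at most the sum of the $w_{tik}$ that are below~$1$.
Hence $\sum_t\min(1,w_{tik})\geq0.28n$.

Now sum over $(i,k)$, bound $\min(1,w)$ by $w^{2/3}$, and apply H\"older's inequality twice:
\[
0.28\,n^3\leq\sum_t\bigl(\norm{L_t}_2\norm{R_t}_2\norm{P_t}_1\bigr)^{2/3}\leq(13s)^{1/3}(3\kappa n^3)^{2/3}.
\]
Thus $s\geq c\,n^3/\kappa^2$.
We may assume $s\leq n^3$ and conclude by~\eqref{eq:kappa}.
\end{proof}

Table~\ref{tab:bounds} places these results next to earlier lower bounds.

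\begin{table}[ht]
\centering\small\setlength{\tabcolsep}{3pt}
\begin{tabular}{llll}
\toprule
&Programs&Requirement&Operations\\
\midrule
\cite{Mil75}&division-free&componentwise bound&$n^3$\\
\cite{Raz03}&division-free&bounded constants&$\Omega(n^2\log n)$\\
Th.~\ref{thm:frobenius}&any over $\CC$&$\eps$-accurate, Frobenius&$\Omega(\eps^2n^3/\log^6n)$\\
Th.~\ref{thm:max}&any over $\CC$&$\eps$-accurate, max-norm&$\Omega(\eps^4n^3/\log^{12}n)$\\
\bottomrule
\end{tabular}
\caption{Lower bounds for $n\times n$ matrix multiplication.}\label{tab:bounds}
\end{table}

Let $2\leq\lambda\leq n^{0.19}$ and let $n$ be large.
By Theorem~\ref{thm:frobenius} and Proposition~\ref{prop:upper}, the least precision $\log_2(1/\eps)$ at which $n^3/\lambda$ operations suffice in the Frobenius norm lies between
\[
\tfrac12\log_2\lambda-O(\log\log n)\quad\text{and}\quad O(\log\lambda+\log\log n).
\]
It is shown in~\cite{DDHK07} that $O(\log n)$ extra bits suffice for any fixed subcubic recursion.
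In our model, no program of truly subcubic size can do with $o(\log n)$ bits.

\begin{remark}\label{rem:firstorder}
Definition~\ref{def:accurate} is not a first-order condition: the error must be at most $1/2$ at the given~$\eps$.
A first-order version holds in the model without guard digit~\cite[\S2.4]{Hig02}, where the two operands of an addition are perturbed separately.
Suppose that the program is exact, never divides by zero on the unit ball, and has error at most $K_1\eps+O(\eps^2)$ there in that model.
The first-order error is then a combination, with arbitrary coefficients of modulus at most~$\eps$, of the operand terms of the additions and of $c_vg_v$ for the other operations.
So Lemma~\ref{lem:sens} holds with $K=2K_1+1$.
Rounding is used nowhere else.
Hence Theorem~\ref{thm:transfer} and all our lower bounds hold with $1+K_1$ in place of~$\eps^{-2}$.
For instance, in the Frobenius norm, $s\,(1+K_1)\geq c\,n^3/\log^6n$.
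\end{remark}

\section{Forms of higher degree}\label{sec:multilinear}

Let $N$ be a power of $2$, let $2\leq d\leq N$, and let $\alpha_1,\dots,\alpha_d$ be distinct elements of~$\mathbb{F}_N$.
Let $\operatorname{Tr}$ be the trace from $\mathbb{F}_N$ to~$\mathbb{F}_2$.
For $i\in\mathbb{F}_N^d$, set
\begin{equation}\label{eq:form}
\begin{gathered}
\chi(i)=(-1)^{\operatorname{Tr}\sum_{j<k}i_ji_k/(\alpha_j+\alpha_k)},\\
\beta_{N,d}(x)=\sum_i\chi(i)\,x_{1,i_1}\cdots x_{d,i_d}.
\end{gathered}
\end{equation}
Each block $X_j=\CC^N$ has the $1$-norm, so this form has norm~$1$.
Forming all monomials and adding them pairwise takes $O(dN^d)$ operations.
That program is $\eps$-accurate for $\eps=c/(d\log N)$ (Appendix~\ref{app:upper}).

\begin{lemma}\label{lem:disc}
Partition $\{1,\dots,d\}$ into small sets.
Let $p(i)$ be a product of functions, each depending only on the indices in one part.
Then $|\operatorname{mean}_i\chi(i)p(i)|\leq N^{-d/6}\max|p|$.
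\end{lemma}

\begin{proof}
Some union of parts has size between $d/3$ and $2d/3$.
Indeed, either a single part has such a size, or all parts are smaller than $d/3$ and we add them one at a time.
Let $S$ be the smaller of this union and its complement, and let $T$ be the other.

After absorbing signs, the mean to be bounded is that of
\[
p_1(i_S)\,p_2(i_T)\,(-1)^{\operatorname{Tr}(i_S^{\intercal}Hi_T)},
\]
where $\max|p_1|\max|p_2|=\max|p|$, and $H=(1/(\alpha_j+\alpha_k))_{j\in S,k\in T}$.
This is a Cauchy matrix, so it has rank $|S|$, and $Hi_T$ is uniform in~$\mathbb{F}_N^S$.
The Cauchy--Schwarz inequality in $i_T$ and Parseval's identity give the bound $N^{-|S|/2}\max|p|$.
\end{proof}

\begin{theorem}\label{thm:exp}
Every complex \slp\ that is $\eps$-accurate for $\beta_{N,d}$ has
\[
s\geq\eps^2\left(\frac{N^{1/6}}{C\,d^5\log N}\right)^{d}
\]
operations.
In particular, if $d=\lfloor N^{1/100}\rfloor$ and $N$ is large, then $s\geq\eps^2N^{d/9}$, for a form in $dN$ variables.
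\end{theorem}

\begin{proof}
We work in $\mathcal{J}$ with $\sigma=r$.
Multipliers are now scalar, and we treat them like node values.
Let $h$ be a nonzero node value or multiplier.
For $i\in\mathbb{F}_N^d$, put
\[
h^i(t)=h\Bigl(y+r\sum_jt_je_{j,i_j}\Bigr),\qquad u^i=\log|h^i|,
\]
where $e_{j,k}$ is the $k$th basis vector of~$X_j$.

Define $\varphi_h\in\mathcal{J}$ as follows.
For a small nonempty set $S$, the coefficient of $\prod_{j\in S}z_{j,i_j}$ is $2\,\widehat{u^i_S}(1_S)$, where $1_S$ is the indicator of~$S$.
This is well defined, since $u^i_S$ depends only on the $i_j$ with $j\in S$.
All other coefficients are zero.
Let $\psi_h$ be the small part of $he^{-\varphi_h}$, constant term included, and set
\[
\tilde h=\psi_h\,e^{\varphi_h}.
\]
Zero functions are left equal to zero.
Then $\tilde h-h\in\mathcal{I}$.
If $h$ depends on at most one block, so does~$\varphi_h$; nothing is then truncated, and $\tilde h=h$.
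By Lemma~\ref{lem:cut}, $[F]$ is a sum over the nonzero terms $E$ of
\begin{equation}\label{eq:multi}
\pm\Bigl[e^{\varphi_E}\prod_h\psi_h\Bigr],\qquad\varphi_E=\sum_h\varphi_h,
\end{equation}
where $h$ ranges over the at most three factors of~$E$.

We bound the coefficients that occur in~\eqref{eq:multi}.
Fix $E$ and~$i$, and let $\rho=1/(4d(1+\Lambda_E))$.
As in the proof of~\eqref{eq:phiE}, the coefficients of $\varphi_E$ are at most $2\Lambda_E\leq1/\rho$ in modulus.

For a factor $h$, apply Lemma~\ref{lem:local} to $u^i$ with $\nu=\Lambda_E$, which~\eqref{eq:factor} allows.
Let
\[
\Delta(t)=2\sum_S\bigl(\widehat{u^i}(1_S)-\widehat{u^i_S}(1_S)\bigr)\prod_{j\in S}t_j,
\]
summed over the small nonempty sets.
On the polydisc of radius~$\rho$, part~(1) of the lemma gives $|\Delta|\leq2\Lambda_E((1+\rho)^d-1)\leq1$.
Part~(2) then gives $|h^ie^{-\Phi+\Delta}|\leq e^2M(h^i)$ there.
Identify $t_j$ with $z_{j,i_j}$.
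The functions $\Phi-\Delta$ and $\varphi_h$ have the same coefficient at every small squarefree monomial in~$t$.
Hence so do $h^ie^{-\Phi+\Delta}$ and~$\psi_h$.
By Cauchy's estimate, the coefficient of $\prod_{j\in S}z_{j,i_j}$ in $\psi_h$ is at most $e^2M(h^i)\rho^{-|S|}$ in modulus.

Now expand the coefficient of $z_{1,i_1}\cdots z_{d,i_d}$ in~\eqref{eq:multi}.
A summand is determined by assigning each block either to one of the $\psi_h$ or to a monomial of $\varphi_E$, which we label by its least block.
There are at most $(d+3)^d$ assignments.
As a function of~$i$, each summand has the form required by Lemma~\ref{lem:disc}.
By the multiplicativity of $M$ and by~\eqref{eq:base}, its modulus is at most
\[
e^6Ke^{-\Lambda_E/L}\bigl(4d(1+\Lambda_E)\bigr)^d\leq e^6K\,(4d^2L)^d
\]
for every~$i$.
Here we used $1+\Lambda_E\leq dL\,e^{\Lambda_E/(dL)}$.

By~\eqref{eq:close}, the coefficient of $[F]$ at $i$ is within $0.51\,r^d$ of $r^d\chi(i)$.
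Multiply by $\chi(i)$ and take the mean over~$i$.
Lemma~\ref{lem:disc} gives
\[
0.49\,r^d\leq4s\,(d+3)^d\,e^6K\,(4d^2L)^d\,N^{-d/6}.
\]
We may assume $s\leq N^d$, so that $L=O(d\log N)$.
The first claim follows, and the second because $1/6-5/100>1/9$.
\end{proof}

The last step, which correlates a polynomial with products on disjoint sets of variables, is the discrepancy method of Raz and Yehudayoff~\cite{RY11}.
They also introduced noise-resistant computation and proved depth lower bounds for noise-resistant syntactically multilinear formulas.
They measure the error on the coefficients and we measure it on the values, so the hypotheses differ.
Theorem~\ref{thm:exp} needs neither multilinearity nor the formula restriction, and it allows divisions.

\section{Conclusion and future work}

For straight-line programs on complex inputs, the loss of accuracy of fast matrix multiplication is not an artifact of bilinear recursions.
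High degrees, large constants, divisions and approximation do not remove it.
At a fixed precision, the conventional algorithm is optimal up to logarithmic factors, in arithmetic and, for programs of polynomial size, in communication.

We do not know whether $\eps^2$ can be replaced by $\eps$ in Theorem~\ref{thm:frobenius}.
The square comes only from the operands of additions in Lemma~\ref{lem:sens}.
For the same reason, we have proved a first-order statement only in the model of Remark~\ref{rem:firstorder}.
It would also be interesting to obtain Theorem~\ref{thm:exp} for the permanent.
The factor $d^{O(d)}$ lost in our proof is too large for that purpose.

\appendix
\section{Supplementary materials}

\subsection{Choice of the base point}\label{app:base}

We use the following form of Cartan's minimum modulus theorem~\cite[Ch.~I, Th.~11]{Lev80}.
Let $f$ be holomorphic on $|\zeta|\leq2e$, with $f(0)=1$ and $|f|\leq e^A$, and let $0<\theta\leq1$.
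Then
\[
\log|f(\zeta)|\geq-\bigl(2+\log(3e/(2\theta))\bigr)A
\]
for all $|\zeta|\leq1$ outside a family of discs whose radii sum to at most~$4\theta$.

\begin{proof}[Proof of Lemma~\ref{lem:base}]
Draw $y$ uniformly from the ball of radius~$r$.
Almost surely, no nonzero node value or multiplier vanishes at~$y$.

Let $E$ be a nonzero term.
By Lemma~\ref{lem:sens}, $\norm{E}\leq K$ on the ball of radius~$1/2$.
Write $Ke^{-A}$ for the maximum of $\norm{E}$ on the ball of radius~$r$.
Choose $x^*$ in that ball and a unit functional $\xi$ such that $|\xi(E(x^*))|=Ke^{-A}$.

Write $y=x^*+t(z-x^*)$, where $0\leq t\leq1$ and $z$ is the point at which the ray from $x^*$ through $y$ leaves the ball.
Given $z$, the variable $t$ has density $2m\,t^{2m-1}\leq2m$.
Since $r+4er\leq1/2$, Cartan's theorem applies to
\[
f(\zeta)=\xi\bigl(E(x^*+\zeta(z-x^*))\bigr)\big/\xi(E(x^*)).
\]
The exceptional values of $t$ have measure at most~$8\theta$.
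So, except with probability $16m\theta$,
\[
\Lambda_E\leq\bigl(3+\log(3e/(2\theta))\bigr)A .
\]
Take $\theta=1/(128sm)$.
As there are at most $4s$ terms, some $y$ satisfies $\Lambda_E\leq LA/2$ for all of them, each with its own~$A$.

By Hadamard's three-circle theorem, the logarithm of the maximum of $\norm{E}$ on a ball centered at $0$ is a convex function of the logarithm of the radius.
We use the radii $r$, $2r$ and~$1/2$.
Since $r\leq1/8$, the maximum on the ball of radius $2r$ is at most $Ke^{-A/2}\leq Ke^{-\Lambda_E/L}$.
\end{proof}

\subsection{Accuracy of the usual algorithms}\label{app:upper}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
There are $7^\ell$ conventional products of dimension $n/2^\ell$, and their cost dominates the operation count.
Evaluate each linear form directly from its coefficients.
In the fully expanded output, every monomial then carries at most $k=O(\log n)$ factors $1+\delta_v$.
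So the error is entrywise at most $(1+\eps)^k-1$ times the exact output of the same algorithm, run with all coefficients and inputs replaced by their moduli.

By the Cauchy--Schwarz inequality at each level, that output has Frobenius norm at most $\gamma^\ell\norm{A}\norm{B}$.
Here $\gamma=\sum_t\norm{L_t}_2\norm{R_t}_2\norm{P_t}_2$ is the growth factor of the $2\times2$ formula.
For the formula of~\cite{DPS24}, $\gamma=16/\sqrt3+2\sqrt2<12.07$.
It remains to take $\eps=1/(4k\gamma^\ell)$.
\end{proof}

The same count of rounding factors applies to the conventional algorithm in the norms of Theorem~\ref{thm:max}, with $k=1+\lceil\log_2n\rceil$.
It also applies to the direct evaluation of~\eqref{eq:form}, with $k=d+d\log_2N$.
In both cases $\eps=1/(4k)$ suffices.

\end{document}
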